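# An exact condition for strong convergence of the inertial subgradient extragradient method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the parameter sequences for which the inertial subgradient extragradient method of Khan, Ugwunnadi, Makukula and Abbas converges strongly to the generalized projection of its anchor in every 2-uniformly convex and uniformly smooth Banach space. The problem is to find a common solution, assumed to exist, of a monotone Lipschitz variational inequality and a fixed point equation for a demiclosed $(k,0)$-demigeneralized mapping $T$ with $k\le0$. The averaging and inertial coefficients obey bounds weaker than the original ones, while the anchoring and relaxation coefficients are otherwise arbitrary. The criterion is divergence of the anchoring series together with a discrete capacity condition. Whenever it fails, the method fails for a linear monotone operator and a possibly discontinuous $T$ in a space arbitrarily close to $\ell^2$. In Hilbert spaces a strictly weaker condition is exact.

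*2020 Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Subgradient extragradient method, variational inequality, demigeneralized mapping, capacity, renorming.

## 1. Introduction

Throughout, $E$ is a 2-uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. We work with one half of the usual Lyapunov functional,
$$D(x,y)=\tfrac12\|x\|^2-\langle x,Jy\rangle+\tfrac12\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$, the generalized projection $\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$ (Alber [1]). The fixed point set of a mapping $T$ is written $F(T)$.

**Definition 1.1** (Takahashi et al. [18]). A mapping $T:E\to E$ with $F(T)\ne\emptyset$ is *$(k,0)$-demigeneralized* if
$$\langle x-q,Jx-JTx\rangle\ge(1-k)D(x,Tx)\qquad(x\in E,\ q\in F(T)).\tag{1.1}$$

We call $T$ *demiclosed* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. For $A:E\to E^*$, let $VI(C,A)$ be the set of $q\in C$ with $\langle x-q,Aq\rangle\ge0$ for all $x\in C$. The operator $A$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$, and *pseudomonotone* if $\langle x-y,Ay\rangle\ge0$ implies $\langle x-y,Ax\rangle\ge0$.

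The subgradient extragradient method is the half-space version, due to Censor et al. [5], of Korpelevich's method [12]. Kraikaew and Saejung [13] obtained strong convergence by adding Halpern's anchor [9]. Banach space versions appear in [4, 6]. To approximate a point of $\Gamma=F(T)\cap VI(C,A)$, Khan et al. [11] take $u,x_0,x_1\in E$ and iterate
$$\begin{cases}
w_n=J^{-1}((1-\delta_n)Jx_n+\delta_nJx_{n-1}),\\
y_n=\Pi_CJ^{-1}(Jw_n-\tau_nAw_n),\\
T_n=\{x:\langle x-y_n,Jw_n-\tau_nAw_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{T_n}J^{-1}(Jw_n-\tau_nAy_n),\\
v_n=J^{-1}((1-\lambda_n)Jz_n+\lambda_nJTz_n),\\
x_{n+1}=J^{-1}(\alpha_nJx_n+\beta_nJv_n+\gamma_nJu),
\end{cases}\tag{1.2}$$
with $\alpha_n+\beta_n+\gamma_n=1$ and a small constant step $\tau_n=\tau$. Their Theorem 3.1 asserts that $x_n\to\Pi_\Gamma u$ when $A$ is monotone and Lipschitz, $T$ is demiclosed with $k\le0$, and
$$0<a\le\delta_n<\beta_n\le\tfrac12,\quad \gamma_n\to0,\quad \sum\gamma_n=\infty,\quad 0<\liminf\alpha_n\le\limsup\alpha_n<1 .$$
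The statement allows any $\lambda_n\in(0,1)$, but the proof uses a positive lower bound for $\lambda_n$.

Later papers treat Bregman distances, pseudomonotone operators, adaptive steps and split problems [2, 10, 15]. They give sufficient conditions on the parameters. Suzuki [17] found a necessary and sufficient condition for Halpern's iteration of one nonexpansive mapping with a fixed relaxation. To my knowledge, no such condition has been published for (1.2).

This paper supplies one. An *interval* is a finite set of consecutive integers. We write $\gamma(S)=\sum_{n\in S}\gamma_n$, and similarly $\lambda(S)$, with $\lambda_n=0$ for $n\le0$. For finite $S\subset\mathbb N$ put
$$\operatorname{cap}S=\inf_h\sum_{n\in\mathbb Z}\big[(h_{n+1}-h_n)^2+\lambda_nh_n^2\big],$$
where $h:\mathbb Z\to[0,1]$ has finite support and equals $1$ on $S$. This is a discrete form of a classical capacity (see Maz'ya [16]). Consider two conditions.

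**(Cap)** $\gamma(S_i)\to0$ for all finite sets $S_i$ such that $\min S_i\to\infty$, $\gamma([\min S_i,\max S_i])\le1$ and $\sup_i\operatorname{cap}S_i<\infty$.

**(Int)** $\gamma(I_i)\to0$ for all intervals $I_i$ such that $\min I_i\to\infty$ and $\sup_i\lambda(I_i)<\infty$.

Since $\operatorname{cap}I\le2+\lambda(I)$ for intervals, (Cap) implies $\gamma_n\to0$ and then (Int).

Under the standing assumptions of Section 2, we prove that (1.2) converges to $\Pi_\Gamma u$ for all spaces and problems exactly when $\sum\gamma_n=\infty$ and (Cap) holds. For Hilbert spaces, (Int) replaces (Cap). The two conditions differ, so an arbitrarily small change of a Hilbert norm can change the set of valid parameters.

## 2. Preliminaries

The mapping $J$ is uniformly continuous on bounded sets, and there is $\sigma>0$ with
$$D(x,y)\ge\tfrac\sigma2\|x-y\|^2\tag{2.1}$$
(Xu [21]). Direct calculation gives
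$$D(x,y)=D(x,z)+D(z,y)+\langle x-z,Jz-Jy\rangle .\tag{2.2}$$
Hence, if $Jx=\sum c_iJx^i$ is a convex combination, then
$$D(q,x)=\sum c_iD(q,x^i)-\sum c_iD(x,x^i).\tag{2.3}$$
The generalized projection is characterized [1] by
$$\langle y-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0\qquad(y\in C).\tag{2.4}$$
By (2.1) and (2.4), $J^{-1}$ and $\Pi_CJ^{-1}$ are Lipschitz.

We always assume:

**(P)** $\alpha_n\ge0$, $\gamma_n>0$, $\alpha_n+\beta_n+\gamma_n=1$, $\inf\beta_n>0$, $0\le\delta_n\le\delta<1$, and $\lambda_n\in[0,1]$.

A problem $(C,A,T)$ is *admissible* if $\Gamma\ne\emptyset$ and the following hold.

- **(A1)** $A:E\to E^*$ is Lipschitz on bounded sets. Either it is monotone on $C$, or it is pseudomonotone on $E$ and $y^i\rightharpoonup y$, $Ay^i\to0$ imply $Ay=0$.
- **(A2)** $T:E\to E$ is demiclosed and $(k,0)$-demigeneralized with $k\le0$. If $k=0$, then $\inf\alpha_n>0$ or $\sup\lambda_n<1$.

Both mappings are defined on $E$ because (1.2) evaluates them outside $C$. By Minty's lemma, $VI(C,A)=\{q\in C:\langle x-q,Ax\rangle\ge0\ \forall x\in C\}$. This set and $F(T)$ are closed and convex (see [18] for the latter). By (2.2), inequality (1.1) says that $D(q,Tx)\le D(q,x)+kD(x,Tx)$.

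Fix $\tau>0$ and $\nu\in(0,1)$. We take $\tau_n$ to be the largest of $\tau,\tau/2,\tau/4,\dots$ for which
$$\tau_n\|Aw_n-Ay_n\|\le\nu\sigma\|w_n-y_n\|.\tag{2.5}$$
By (A1) this step exists, and it is bounded away from zero when $\{w_n\}$ is bounded. If $A$ is $L$-Lipschitz and $\tau L\le\nu\sigma$, then $\tau_n=\tau$, as in [11].

The first lemma is standard. See [6] for (i), and Vuong [19] for the pseudomonotone argument in (ii).

**Lemma 2.1.** *For an admissible problem:*

(i) *$D(q,z_n)\le D(q,w_n)-\frac{(1-\nu)\sigma}2(\|w_n-y_n\|^2+\|y_n-z_n\|^2)$ for $q\in VI(C,A)$;*

(ii) *if $w_n\rightharpoonup x$ and $w_n-y_n\to0$ along a subsequence, then $x\in VI(C,A)$.*

*Proof.* (i) We have $C\subset T_n$, $z_n\in T_n$ and $\langle y_n-q,Ay_n\rangle\ge0$. Using (2.4) for $z_n$ and (2.2) twice, we obtain
$$D(q,w_n)-D(q,z_n)\ge D(z_n,y_n)+D(y_n,w_n)-\tau_n\langle z_n-y_n,Aw_n-Ay_n\rangle .$$
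Now apply (2.1) and (2.5).

(ii) Clearly $x\in C$. For $c\in C$, (2.4) gives $\liminf\langle c-y_n,Ay_n\rangle\ge0$. In the monotone case this yields $\langle c-x,Ac\rangle\ge0$. In the other case, $\liminf\|Ay_n\|=0$ gives $Ax=0$. If instead $\liminf\|Ay_n\|>0$, there are $c_n\to c$ with $\langle c_n-y_n,Ay_n\rangle\ge0$. Then $\langle c_n-y_n,Ac_n\rangle\ge0$, and again $\langle c-x,Ac\rangle\ge0$. □

**Lemma 2.2.** *Let $0\le\theta_n\le\theta<1$. There are $\kappa_n\in[1-\theta,1]$ such that, for every sequence $\{c_n\}$, the means $\bar c_n=\kappa_{n-1}c_n+(1-\kappa_{n-1})c_{n-1}$ satisfy*
$$\bar c_{n+1}-\bar c_n=\kappa_n\,[\,c_{n+1}-c_n+\theta_n(c_n-c_{n-1})\,].$$

*Proof.* Take $\kappa_{n-1}=1-\theta_n+\theta_n\theta_{n+1}-\cdots$, so that $1-\kappa_{n-1}=\theta_n\kappa_n$. □

From now on a bar refers to $\theta_n=\beta_n\delta_n$, and $\hat c_n=(1-\delta_n)c_n+\delta_nc_{n-1}$. Thus
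$$\bar c_{n+1}-\bar c_n=\kappa_n\,[\,c_{n+1}-\alpha_nc_n-\beta_n\hat c_n-\gamma_nc_n\,].\tag{2.6}$$

**Lemma 2.3.** *Let an interval $I$ carry nonnegative masses of total at most $K$. For $S\subset I$ and $\vartheta>0$, some subinterval $I'$ has mass at most $\vartheta$ and*
$$\gamma(S\cap I')\ge\frac{\gamma(S)}{1+K/\vartheta}-\max_{n\in I}\gamma_n .$$

*Proof.* Cut $I$ from left to right, ending a piece as soon as its mass exceeds $\vartheta$. There are at most $1+K/\vartheta$ pieces. Take one carrying the largest part of $\gamma(S)$ and delete its last point. □

**Lemma 2.4** (Wells [20], Le Gruyer [14]). *Let $X$ be a subset of a real Hilbert space $H$. Suppose $W:X\to\mathbb R$ and $G:X\to H$ satisfy*
$$|W(y)-W(x)-\langle G(x),y-x\rangle|\le L|y-x|^2,\qquad |G(y)-G(x)|\le L|y-x|$$
*on $X$. Then $W$ extends to a $C^1$ function on $H$ with $\nabla W=G$ on $X$ and $\operatorname{Lip}\nabla W\le C_0L$, where $C_0$ is an absolute constant.*

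## 3. Main results

**Lemma 3.1.** *Consider an admissible problem. Put $p=\Pi_\Gamma u$, $\Delta_n=D(p,x_n)$ and $\psi(x)=\langle x-p,Ju-Jp\rangle$. The sequences in (1.2) are bounded, and there are $d_n\ge0$ and $K$ with the following properties.*

(a) *$\|x_{n+1}-x_n\|^2+\|v_n-z_n\|^2\le Kd_n$. If $\lambda_n\le\frac12$, then $\lambda_n\|z_n-Tz_n\|^2\le Kd_n$.*

(b) *$\sum_{n\in I}(d_n+|\bar\Delta_{n+1}-\bar\Delta_n|)\le K$ for every interval $I$ with $\gamma(I)\le1$.*

(c) *Along a subsequence with $d_n\to0$, the weak cluster points of $x_n$ lie in $VI(C,A)$. If also $\lambda_n>0$ and $d_n/\lambda_n\to0$, they lie in $\Gamma$.*

(d) *Let $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $S_\varepsilon=\{n:\psi(x_{n+1})\ge\varepsilon\}$. Suppose that $\gamma(S_\varepsilon\cap I_i)\to0$ for every $\varepsilon>0$ and all intervals with $\min I_i\to\infty$, $\gamma(I_i)\le1$. Then $x_n\to p$.*

*Proof.* Set
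$$e_n=(1-\lambda_n)\|v_n-z_n\|^2+\lambda_n\|v_n-Tz_n\|^2-k\lambda_n\|z_n-Tz_n\|^2,$$
$$d_n=e_n+\alpha_n\|x_{n+1}-x_n\|^2+\|x_{n+1}-v_n\|^2+\|x_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2 .$$
Apply (2.3) to $w_n$, $v_n$ and $x_{n+1}$, and use Lemma 2.1(i). For some $c>0$,
$$\Delta_{n+1}\le\alpha_n\Delta_n+\beta_n\hat\Delta_n+\gamma_n[D(p,u)-D(x_{n+1},u)]-cd_n .$$
Hence $\Delta_n\le\max\{\Delta_0,\Delta_1,D(p,u)\}$, which gives boundedness. The bracket equals $\psi(x_{n+1})-D(x_{n+1},p)$, so (2.6) yields
$$\bar\Delta_{n+1}-\bar\Delta_n\le\kappa_n[\gamma_n(\psi(x_{n+1})-\Delta_n)-cd_n].\tag{3.1}$$
Since $\bar\Delta_n$ is bounded, summation proves (b).

If $k<0$ or $\sup\lambda_n<1$, then $\|v_n-z_n\|^2\le Ke_n$. Otherwise $\inf\alpha_n>0$. In either case $d_n$ controls the squares of all sides but one of the polygon $x_n,w_n,y_n,z_n,v_n,x_{n+1}$, and therefore of the remaining side too. Also $\lambda_n\|z_n-Tz_n\|^2\le2e_n$ for $\lambda_n\le\frac12$. This proves (a).

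The first part of (c) is Lemma 2.1(ii). For the second, we claim $z_n-Tz_n\to0$. When $\lambda_n\le\frac12$ this follows from (a). When $\lambda_n>\frac12$ it follows from (a) and $\|Jz_n-JTz_n\|\le2\|Jz_n-Jv_n\|$. Demiclosedness finishes (c).

For (d), uniform continuity of $D(p,\cdot)$ on bounded sets gives $|\Delta_n-\bar\Delta_n|\le\varepsilon+K_\varepsilon d_{n-1}$. Partition a tail of $\mathbb N$ into intervals $I_i=[n_i,n_{i+1})$ with $\frac12\le\gamma(I_i)\le1$. By (b), $\sum_{I_i}\gamma_nd_{n-1}\to0$. Thus (3.1) gives
$$\bar\Delta_{n_{i+1}}\le e^{-(1-\delta)/2}\bar\Delta_{n_i}+2\varepsilon+o(1),\qquad \max_{n\in I_i}\bar\Delta_n\le\bar\Delta_{n_i}+2\varepsilon+o(1).$$
As $\varepsilon$ is arbitrary, $\bar\Delta_n\to0$, and so $\Delta_n\to0$. □

For necessity we use the scalar sequence
$$q_0=q_1=0,\qquad q_{n+1}=\alpha_nq_n+\beta_n(1-\tfrac12\lambda_n)\hat q_n+\gamma_n .$$
If $q_n\to0$, summing (2.6) gives $\gamma(I)\le o(1)(1+\lambda(I))$ as $\min I\to\infty$. Hence (Int) holds.

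The next lemma produces one excursion away from the solution. We prescribe a dual orbit and then choose the duality mapping to fit it. Worst-case Bregman kernels were constructed by interpolation, for a different purpose, by Dragomir et al. [7]. Complex Hilbert spaces are regarded as real ones, with norm $|\cdot|$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $\inf\beta_n$ and $\delta$.

**Lemma 3.2.** *Suppose that $q_n\to0$ and (Cap) fails. For every small $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. Let $\eta>0$ be small enough, let $N\in\mathbb N$, and let $a_n^0\in[0,1]$ tend to $0$. Then there are:*

- *integers $N\le n_0<n_3$;*
- *a self-adjoint operator $M$ with $\|M\|\lesssim\varepsilon$ on a separable infinite-dimensional complex Hilbert space $Y$;*
- *a $C^1$ function $W$ on $\mathbb R\oplus Y$, and vectors $\xi_n,U_n\in\mathbb R\oplus Y$,*

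*such that the following hold, with $e=(1,0)$ and $iMe=0$.*

(a) *$\operatorname{Lip}\nabla W\lesssim\varepsilon$. Moreover, $W$ vanishes outside the unit ball and on $\{(a,\zeta):|\zeta|\le b\}$ for some $b>0$.*

(b) *$\xi_n=a_n^0e$ for $n=n_0-1,n_0$, and for $n_0\le n<n_3$,*
$$\begin{aligned}
P_n&=\hat\xi_n+iM(\hat\xi_n+\nabla W(\hat\xi_n)),\\
Z_n&=\hat\xi_n+iM(P_n+\nabla W(P_n)),\\
\xi_{n+1}&=\alpha_n\xi_n+\beta_n(Z_n-\lambda_nU_n)+\gamma_ne .
\end{aligned}\tag{3.2}$$

(c) *For these $n$, the vector $z=Z_n+\nabla W(Z_n)$ satisfies $\langle z,U_n\rangle\ge\frac34|U_n|^2$ and $|\langle z,e\rangle|\lesssim\eta+|U_n|^{1/2}$.*

(d) *$|\xi_{n_3}|\ge c_\varepsilon$.*

*Proof.* The $Y$-component will rotate at a variable speed with little loss of energy. The function $W$ will make the primal $e$-coordinate positive only at times that carry little $\lambda$-mass. At those times the anchor adds energy.

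**Step 1. The time interval.** There are $K_0,c_0>0$ and sets $S$, arbitrarily far out, with $\operatorname{cap}S<K_0$, $\gamma(S)\ge c_0$ and $\gamma([\min S,\max S])\le1$. Below, $o(1)$ refers to $\min S\to\infty$ with $\varepsilon,\eta$ fixed.

Take a function $h$ witnessing $\operatorname{cap}S<K_0$, and let $\mathcal O=\{h>\frac12\}$. Then $\lambda(\mathcal O)\le4K_0$. By (Int), a far interval contained in $\mathcal O$ has $\gamma$-mass $o(1)$.

In each maximal interval of $\mathcal O$ that meets $S$, mark the first and last points $y^-,y^+$ of $S$. Let $d^-$ and $d^+$ be their distances to the complement of $\mathcal O$, measured to the left and right respectively. Cauchy–Schwarz gives $\sum1/d^\pm\le4K_0$. Put $\ell_n=\min(d^\pm+|n-y^\pm|)$, the minimum being over all marks. Then $\ell$ is 1-Lipschitz,
$$\sum_n\ell_n^{-2}\le12K_0,\qquad\text{and}\qquad \ell_n\le\operatorname{dist}(n,\mathbb Z\setminus\mathcal O)\quad(n\in S).$$
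Lemma 2.3 provides an interval $I$ and $c_1=c_1(\varepsilon,K_0,c_0)>0$ with
$$\sum_{n\in I}\ell_n^{-2}+\gamma(I)+\lambda(\mathcal O\cap I)\le\varepsilon^6,\qquad\gamma(S\cap I)\ge2c_1 .$$
Put $n_0=\min I$ and $\omega_n=1/(\varepsilon\ell_n)$. On $I$ we have
$$\ell_n^{-1}=\varepsilon\omega_n,\qquad\omega_n\le\varepsilon^2,\qquad\omega_n^2\ell_n\le\varepsilon,\qquad\sum_I\omega_n^2\le\varepsilon^4.\tag{3.3}$$
In estimates near an index $n$ we abbreviate $\ell_n,\omega_n$ to $\ell,\omega$.

**Step 2. Two scalar sequences.** Start from $a_n=a_n^0$ for $n=n_0-1,n_0$, and iterate $a_{n+1}=\alpha_na_n+\beta_n\hat a_n+\gamma_n$. Stop at the first index $n_1$ with $\min\{a_{n_1},a_{n_1-1}\}\ge20\eta$ and $\lambda_{n_1}>0$. For $n\ge n_1$, let $a_n$ follow the recursion of $q_n$. Let $n_2$ be the first index with $\lambda([n_1,n_2])\ge1$.

Before $n_1$, the increments of $a_n$ are $o(1)$ and $\min\{a_n,a_{n-1}\}$ is nondecreasing. By (2.6) and (Int), the indices $n_1,n_2$ exist in $I$ when $\eta$ is small compared with $c_1$, and $\gamma([n_0,n_2])\lesssim\eta$. Comparison with $q_n$, and the inequality $1-\lambda/2\ge2^{-\lambda}$ on $[0,1]$, give
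$$0\le a_n\le22\eta\quad(n\in I),\qquad \hat a_n\ge10\eta\quad(n_1\le n\le n_2).\tag{3.4}$$

Put $r_n=0$ for $n\le n_1$ and $r_{n_1+1}=\beta_{n_1}\lambda_{n_1}$. For $n>n_1$ define
$$r_{n+1}=\alpha_nr_n+\beta_n(1-\lambda_n\theta_n)\hat r_n,\qquad
\theta_n=\begin{cases}-1/\hat r_n,&n\le n_2,\\ 1/2,&n>n_2,\ n\in\mathcal O,\\ \omega_n^2,&n>n_2,\ n\notin\mathcal O.\end{cases}$$
Then $r_n\le2$ and $r_{n+1}\gtrsim r_n$. By (2.6), $\bar r_{n_2+1}\gtrsim1$. Over the part of $I$ beyond $n_2$ we have $\sum(\gamma_n+\lambda_n\theta_n)\lesssim\varepsilon^4$. On that part, therefore, $r_n\asymp1$ and the total variation of $r_n$ is $O(1)$.

Division by $r_n$ produces the coefficients
$$\beta_n'=\beta_n(1-\lambda_n\theta_n)\hat r_n/r_{n+1},\qquad\delta_n'=\delta_nr_{n-1}/\hat r_n .$$
They lie in $[0,1]$, with $\beta_n'\gtrsim1$ and $1-\delta_n'\gtrsim1$. Write
$$\mathcal Lc_n=(c_{n+1}-c_n)/\beta_n'+\delta_n'(c_n-c_{n-1}).$$
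Define $t_{n_1}=0$, $t_{n_1+1}=1$ and $\mathcal Lt_n=1$. By induction, $1\lesssim t_{n+1}-t_n\le1$.

**Step 3. A rotating vector.** Put $k_0=n_1+1$, $k_{j+1}=k_j+\lfloor\ell_{k_j}/10\rfloor$ and $I_j=[k_j,k_{j+1})$. Let $n_3=k_{j_*}$ be the last $k_j$ in $I$.

Choose smooth functions $\chi_0,\dots,\chi_{j_*}\ge0$ with $\sum\chi_j^2=1$, constant outside $[t_{k_0},t_{n_3}]$. We require that on $[t_{k_j},t_{k_{j+1}}]$ only $\chi_j$ and $\chi_{j+1}$ be nonzero, with first and second derivatives $O(\ell^{-1})$ and $O(\ell^{-2})$.

Let $Y=\bigoplus_{j=0}^{j_*}L^2([1,2];\mathbb C)$. On the $j$-th summand, $M$ is multiplication by $\omega_{k_j}s$, where $s\in[1,2]$. In that summand define $E_n^j$, for $n\in[n_1,n_3]$ with $|n-k_j|\le\ell_{k_j}/2$, by
$$E^j_{n+1}=(1-\beta_n')E^j_n+\beta_n'(1+iM-M^2)\big((1-\delta_n')E_n^j+\delta_n'E^j_{n-1}\big).$$
At the first two indices take $E_n^j(s)=\exp(i\omega_{k_j}st_n)$.

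Pointwise in $s$, the quotients $u_n=E^j_n/E^j_{n-1}-1$ satisfy $u_{n+1}=\beta_n'(i\omega_{k_j}s-\delta_n'u_n)+O(\omega^2)$ as long as $|u_n|\le4\omega_{k_j}$. Since $1-\delta_n'\gtrsim1$, induction gives $u_n=i\omega_{k_j}s(t_n-t_{n-1})+O(\omega^2)$. Consequently, pointwise,
$$E^j_m=E^j_n\,e^{i\omega_{k_j}s(t_m-t_n)}\big(1+O(\omega^2|m-n|)\big),\qquad|E_n^j|=1+O(\omega^2\ell).\tag{3.5}$$
With $\chi_j,\chi_j'$ evaluated at $t_n$, set
$$f_n=\sum_j\chi_jE_n^j,\qquad\mu_n=|f_n|^{-2}\sum_j\chi_j\chi_j'|E_n^j|^2,$$
$$N_n=iM^{-1}f_n,\qquad B_n=-iM^{-1}\sum_j(\chi_j'-\mu_n\chi_j)E_n^j .$$
Since $\sum\chi_j\chi_j'=0$, we have $\mu_n=O(\omega^2)$. Also $|f_n|=1+O(\varepsilon)$, $|N_n|\lesssim\omega^{-1}$, $|B_n|\lesssim\varepsilon$, and $N_n,B_n\perp f_n$.

The vector $f_n$ does not return to an earlier direction. Precisely, if $|\upsilon|,|\upsilon'|\le1$ and $t=|t_m+\upsilon'-t_n-\upsilon|\gtrsim1$, then
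$$\operatorname{dist}\big(e^{i\upsilon M}f_n,\ \mathbb R\,e^{i\upsilon'M}f_m\big)\gtrsim\min\{1,\omega_nt\}.\tag{3.6}$$
To see this, take $j$ with $\chi_j(t_n)^2\ge\frac12$. If $\chi_j(t_m)=0$, the claim is clear. Otherwise, by (3.5), the arguments of the two $j$-th components differ by $\pm\omega_{k_j}st+O(\varepsilon\min\{1,\omega t\})$. Finally, $|\sin(\omega_{k_j}st)|\gtrsim\min\{1,\omega t\}$ on at least half of $[1,2]$.

Call $m\ne n$ *near* if $t=t_m-t_n$ satisfies $\min\{\omega_n,\omega_m\}|t|\le1$. Then $\omega_m\asymp\omega_n$ and $|\mu_m-\mu_n|\lesssim|t|\ell^{-2}$. By (3.5), $\langle iM^{-1}E_n^j,E_m^j\rangle=t|E_n^j|^2+O(\omega t^2)$. It follows that
$$\begin{gathered}
|f_m-f_n|\lesssim\omega|t|,\qquad|N_m-N_n|\lesssim|t|,\qquad|B_m-B_n|\lesssim\varepsilon\omega|t|,\\
\langle N_n,f_m\rangle=t+O(\omega^2\ell t^2),\qquad\langle B_n,f_m\rangle=O(\varepsilon\omega^2t^2).
\end{gathered}\tag{3.7}$$
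In the last estimate, the term linear in $t$ cancels by the choice of $\mu_n$.

**Step 4. The amplitude.** Call $j$ *active* if $I_j$ meets $S$ and $I_j^+=I_{j-2}\cup\dots\cup I_{j+2}$ lies in $(n_2+2,n_3)$. Then $I_j^+\subset\mathcal O$ by Step 1. Every $I_j$ that meets $S$ has $\gamma$-mass $o(1)$. Hence the active $I_j$ have total $\gamma$-mass at least $2c_1-O(\eta)-o(1)\ge c_1$.

For active $j$, choose a smooth $h_j:\mathbb R\to[0,1]$ equal to $1$ on $[t_{k_j},t_{k_{j+1}}]$ and supported in $(t_{k_{j-1}},t_{k_{j+2}})$, with $h_j'=O(\ell^{-1})$ and $h_j''=O(\ell^{-2})$. For other $j$ put $h_j=0$. Define
$$m_j=\sum_n\gamma_nh_j(t_n),\qquad R_j=\eta+\varepsilon\sum_{l<j}m_l,\qquad V=\varepsilon\sum_jR_jh_j .$$
Then $m_j=o(1)$ uniformly, and $\varepsilon c_1\le R_{j_*}\le\eta+3\varepsilon^7$. Let $\Lambda_{n_1}=\Lambda_{n_1+1}=\eta^2$ and
$$\mathcal L\Lambda_n=-2\mu_n\Lambda_n-2\hat a_nV'(t_n)/\hat r_n^2 .\tag{3.8}$$
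We claim that $\Lambda_n\asymp R_j^2$ for $n\in I_j$, $n\le n_3$.

Let a tilde denote the means of Lemma 2.2 for the coefficients $\beta_n'\delta_n'$, continued by zero. Then $\tilde\Lambda_{n+1}-\tilde\Lambda_n=(\tilde t_{n+1}-\tilde t_n)\mathcal L\Lambda_n$. So an active $j$ contributes $2\varepsilon R_jX_j$, where
$$X_j=-\sum_n\frac{\hat a_n}{\hat r_n^2}\,h_j'(t_n)(\tilde t_{n+1}-\tilde t_n).$$
All partial sums of this expression are $O(\eta)$. On $I_j^+$ we have
$$|a_{n+1}-a_n|\le\delta|a_n-a_{n-1}|+\gamma_n+O(\eta\lambda_n),$$
so $a_n$ has total variation $O(\eta)$ there. Replace $\hat a_n$ by $\bar a_n$, use Taylor's formula for $h_j$, and sum by parts. This gives
$$X_j=\sum_nh_j(t_n)\Big(\frac{\bar a_{n+1}}{\hat r_{n+1}^2}-\frac{\bar a_n}{\hat r_n^2}\Big)+O(\eta/\ell_{k_j}).$$
By (2.6), $\bar a_{n+1}-\bar a_n=\kappa_n\gamma_n(1-a_n)+O(\eta\lambda_n)$. Hence $X_j=c_j'm_j+O(\eta\epsilon_j)$, where $c_j'\asymp1$ and
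$$\epsilon_j=\ell_{k_j}^{-1}+\sum_{n\in I_j^+}(\lambda_n+|\hat r_{n+1}-\hat r_n|),\qquad\sum_{j\text{ active}}\epsilon_j\lesssim1 .$$
Moreover, $\sum|\mu_n|\lesssim\varepsilon^4$ and $|\Lambda_n-\tilde\Lambda_n|\lesssim\max_{l<n}|\mathcal L\Lambda_l|$. Therefore, for $n\in I_j$,
$$\Lambda_n=\eta^2+2\varepsilon\sum_{l<j}c_l'R_lm_l+O\big(\varepsilon\eta R_j+\varepsilon\max_{l\le n}|\Lambda_l|\big).$$
Since $2\varepsilon\sum_{l<j}R_lm_l=R_j^2-\eta^2+o(1)$, we obtain first the upper and then the lower bound in the claim.

Put $\rho_n=\Lambda_n^{1/2}$ and $\pi_n=\hat r_n\rho_n$. For $n\le n_2$ we have $\rho_n=\eta(1+O(\varepsilon))$. By (3.8), $|\mathcal L\Lambda_n|\lesssim\rho_n^2/\ell_n$. The increments of $\Lambda$ are geometrically weighted sums of earlier values of $\mathcal L\Lambda$, and $\ell_n/\ell_l\le1+|n-l|$. Hence
$$|\rho_{n+1}-\rho_n|\lesssim\rho_n/\ell_n.\tag{3.9}$$

**Step 5. The orbit.** Set $\xi_n=(a_n,\zeta_n)$, where $\zeta_n=0$ for $n\le n_1$ and $\zeta_n=r_n\rho_nf_n$ afterwards. For $n\le n_1$ put $Z_n=\hat a_ne$. Let $U_n=0$ for $n<n_1$ and $U_{n_1}=(\hat a_{n_1}/2,-\eta f_{n_1+1})$.

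For $n>n_1$, define $Z_n',g_n\in Y$ by
$$\zeta_{n+1}=\alpha_n\zeta_n+\beta_n(1-\lambda_n\theta_n)Z_n',\qquad Z_n'=(1+iM-M^2)\hat\zeta_n+iMg_n,$$
and put $Z_n=(\hat a_n,Z_n')$, $U_n=(\hat a_n/2,\theta_nZ_n')$. The last equation of (3.2) now holds. Given (a), the others will hold if, for $n_1<n<n_3$,
$$\text{the $Y$-component of }P_n+\nabla W(P_n)\text{ equals }(1+iM)\hat\zeta_n+g_n.\tag{3.10}$$

Write $c_n=\rho_n\chi_j(t_n)$. The $j$-th component of $iMg_n/\hat r_n$ is
$$\frac{c_{n+1}-c_n}{\beta_n'}E^j_{n+1}+\delta_n'(c_n-c_{n-1})(1+iM-M^2)E^j_{n-1}=(\mathcal Lc_n)E_n^j+O(\omega\rho_n/\ell).$$
By (3.9) and Taylor's formula, $\mathcal Lc_n=\rho_n\chi_j'+\chi_j\,\mathcal L\Lambda_n/(2\rho_n)+O(\rho_n\ell^{-2})$. With (3.8), this yields
$$g_n=G_n+O(\varepsilon\omega\pi_n),\qquad G_n:=\pi_nB_n+\frac{\hat a_nV'(t_n)}{\pi_n}N_n.\tag{3.11}$$
Similarly,
$$\hat\zeta_n=\pi_ne^{i\upsilon_nM}f_n+O(\varepsilon\omega\pi_n),\qquad\upsilon_n=-\delta_n'(t_n-t_{n-1}).\tag{3.12}$$

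**Step 6. Interpolation.** At $Q_n=(\hat a_n,\pi_nf_n)$, for $n_1<n<n_3$, prescribe the value $\hat a_nV(t_n)$ and the gradient $(V(t_n),G_n)$. Prescribe value and gradient zero outside the open unit ball and on $\{|\zeta|\le b\}$, where $b=\frac14\min\pi_n$. We check Lemma 2.4 with $L\lesssim\varepsilon$.

On an active $I_j^+$ we have $\hat a_n\lesssim\pi_n\asymp R_j$ and $|V|+\ell|V'|+\ell^2|V''|\lesssim\varepsilon R_j$. Thus at every $Q_n$ the prescribed value is $O(\varepsilon\pi_n^2)$ and the gradient is $O(\varepsilon\pi_n)$. The distance from $Q_n$ to the zero set is $\gtrsim\pi_n$. If $m\ne n$ are not near, (3.6) gives $|Q_m-Q_n|\gtrsim\pi_m+\pi_n$. The required inequalities follow for all these pairs.

For near $m,n$, put $t=t_m-t_n$ and $d=|Q_m-Q_n|$. By (3.6) and (3.7),
$$|\hat a_m-\hat a_n|+|\pi_m-\pi_n|+(\pi_m+\pi_n)\omega|t|\lesssim d .$$
The first line of (3.7) shows that the two gradients differ by $O(\varepsilon d)$. The Taylor remainder is
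$$\hat a_m(V(t_m)-V(t_n))-\hat a_nV'(t_n)\frac{\pi_m}{\pi_n}\langle N_n,f_m\rangle-\pi_m\pi_n\langle B_n,f_m\rangle .$$
By the second line of (3.7), it equals
$$tV'(t_n)\,(\hat a_m-\hat a_n\pi_m/\pi_n)+O(\varepsilon d^2)=O(\varepsilon d^2).$$
Here the terms containing $V$ vanish unless $m,n$ lie in one active $I_j^+$. Let $W^0$ be the extension given by Lemma 2.4.

**Step 7. Exact correction.** We achieve (3.10) by adding one bump for each $n$, in increasing order. Compute $P_n$ with the function obtained so far, and let $e_n\in Y$ be the defect in (3.10). Add the function $\langle e_n,\cdot-P_n\rangle$, multiplied by a smooth radial cutoff that equals $1$ near $P_n$ and is supported in the ball of radius $c\omega_n\pi_n$ about $P_n$.

We show by induction, for fixed small $c$ and large $K$, that $|e_n|\le K\varepsilon\omega_n\pi_n$ and that this ball misses all earlier balls and all $\hat\xi_m$ with $m\le n$. The induction also includes (3.13) below.

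By (3.6), (3.12) and (3.13), the point $\hat\xi_n$ can belong to the $m$-th ball only if $|m-n|\lesssim1$. In that case $\omega_m\pi_m\asymp\omega_n\pi_n$. Since $|\hat\xi_n-Q_n|\lesssim\omega\pi_n$, the current gradient at $\hat\xi_n$ is $(V(t_n),G_n)+O((1+K)\varepsilon\omega\pi_n)$. Now $|MG_n|\lesssim\varepsilon\omega\pi_n$ and $\|M\|\lesssim\varepsilon$. For $K\varepsilon\le1$ we obtain, with constants independent of $K$,
$$P_n=\big(\hat a_n,(1+iM)\hat\zeta_n\big)+O(\varepsilon\omega\pi_n)=\big(\hat a_n,\pi_ne^{i(\upsilon_n+1)M}f_n\big)+O(\varepsilon\omega\pi_n).\tag{3.13}$$
The numbers $t_n+\upsilon_n$ have increments $\gtrsim1$, so (3.6) gives the asserted disjointness. Finally,
$$\nabla W^0(P_n)=(V(t_n),G_n)+O(\varepsilon\omega\pi_n).$$
Together with (3.11) and (3.13), this gives $e_n=O(\varepsilon\omega\pi_n)$ with a constant independent of $K$. This fixes $K$ and closes the induction.

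No bump changes an earlier equation of (3.2). The bumps have disjoint supports that avoid the zero set, and their gradients are $O(\varepsilon)$-Lipschitz. The resulting function $W$ satisfies (a) and (b).

**Step 8. Properties (c) and (d).** Property (c) is clear for $n<n_1$. For $n_1\le n\le n_2$, the $Y$-components of $Z_n$ and $U_n$ have norms at most $4\eta$ and $2\eta$, and $\nabla W(Z_n)=O(\varepsilon\eta)$. So $|z|\lesssim\eta$, and (3.4) gives
$$\langle z,U_n\rangle-\tfrac34|U_n|^2\ge\tfrac5{16}\hat a_n^2-11\eta^2-O(\varepsilon\eta^2)\ge0 .$$
For $n>n_2$ in $\mathcal O$, we have $U_n=Z_n/2$ and $|\nabla W(Z_n)|\lesssim\varepsilon|Z_n|$, which gives (c).

For $n>n_2$ outside $\mathcal O$, we have $V(t_n)=0$ and $|Z_n-Q_n|\lesssim\omega\pi_n$. Hence $\langle z,e\rangle=\hat a_n+O(\varepsilon\omega\pi_n)$, and
$$\langle z,U_n\rangle\ge\tfrac12\hat a_n^2-O(\varepsilon\omega\pi_n\hat a_n)+(1-O(\varepsilon))\omega^2\pi_n^2\ge\tfrac34|U_n|^2 .$$
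Also $|U_n|\gtrsim\omega^2\pi_n$ and $\pi_n\le1$, which completes (c). Lastly, $|\xi_{n_3}|\gtrsim R_{j_*}\ge\varepsilon c_1$, proving (d). □

**Theorem 3.1.** *Fix sequences satisfying (P), and choose the steps by (2.5). The following are equivalent.*

(i) *For every 2-uniformly convex and uniformly smooth real Banach space, every admissible problem and all $u,x_0,x_1$, the sequence (1.2) converges strongly to $\Pi_\Gamma u$.*

(ii) *$\sum\gamma_n=\infty$ and (Cap) holds.*

*If (ii) fails, then for every $\varepsilon>0$ there is a counterexample to (i) in a space $(1+\varepsilon)$-isomorphic to $\ell^2$. In it $C=E$, $k=-\frac14$, $\tau_n=\tau$, and $A$ is bounded and linear with $\langle x,Ax\rangle=0$ for all $x$.*

*Proof.* **Sufficiency.** Fix $\varepsilon>0$. By (2.4), $\psi\le0$ on $\Gamma$. Parts (a) and (c) of Lemma 3.1 therefore give $K_\varepsilon$ such that
$$\psi(x_{n+1})\ge\varepsilon/2\quad\Longrightarrow\quad\lambda_n\le K_\varepsilon d_n .$$
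Indeed, otherwise some weak cluster point would lie in $\Gamma$ and have $\psi\ge\varepsilon/2$.

For an interval $I$ with $\gamma(I)\le1$, put
$$h_n=\min\{1,(2\psi(x_{n+1})/\varepsilon-1)^+\}\quad(n\in I),\qquad h_n=0\quad(n\notin I).$$
Then $h=1$ on $S_\varepsilon\cap I$. Lemma 3.1(a) gives
$$\operatorname{cap}(S_\varepsilon\cap I)\le2+K_\varepsilon'\sum_{n\in I}d_n,$$
which is bounded independently of $I$ by Lemma 3.1(b). Now (Cap) and Lemma 3.1(d) give $x_n\to p$.

**Necessity, Case 1: $\sum\gamma_n<\infty$ or $q_n\not\to0$.** Take $E=C=\ell^2$, $A=0$ and a unit vector $e$. If $\sum\gamma_n<\infty$, let $T$ be the identity, $u=0$ and $x_0=x_1=e$. Then $\|x_n\|\ge\prod(1-\gamma_j)>0$. If $q_n\not\to0$, let $Tx=x/2$, $u=e$ and $x_0=x_1=0$. Then $x_n=q_ne$. In both examples $\Pi_\Gamma u=0$.

**Necessity, Case 2: $q_n\to0$ and (Cap) fails.**

*The space.* Let $H=\mathbb R\oplus Y_1\oplus Y_2\oplus\cdots$, with separable infinite-dimensional complex Hilbert spaces $Y_j$, and let $e=(1,0,0,\dots)$. Suppose that $W\in C^1(H)$ is supported in the ball of radius $2$, with $W(0)=0$, $\nabla W(0)=0$ and $\operatorname{Lip}\nabla W\lesssim\varepsilon$. On $H\oplus\mathbb C\oplus\mathbb R$ define
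$$\mathcal F(\xi,\mu,s)=\tfrac12(|\xi|^2+|\mu|^2+s^2)+s^2W(\xi/s),$$
the last term being $0$ for $s=0$.

That term is even and 2-homogeneous, and it vanishes unless $|\xi|\le2|s|$. Its gradient is therefore $O(\varepsilon)$-Lipschitz. For small $\varepsilon$, the function $\sqrt{2\mathcal F}$ is a norm within a factor $1+O(\varepsilon)$ of the Hilbert norm. Take it as the norm of $E^*$.

Then $J^{-1}=\nabla\mathcal F$ is Lipschitz and strongly monotone, so $E$ is 2-uniformly convex and uniformly smooth. Moreover,
$$D(x,y)=(\tfrac12+O(\varepsilon))\,|Jx-Jy|^2.\tag{3.14}$$

*The operator.* Given self-adjoint $M_j$ on $Y_j$ with norms $O(\varepsilon)$, put $M=\bigoplus M_j$ and
$$A(x,\mu,s)=-\tau^{-1}(iMx,\,i\omega\mu,\,0),$$
where $0<\omega<\varepsilon$ and $iMe=0$. This operator is skew, and (2.5) accepts $\tau_n=\tau$ for small $\varepsilon$. Take $C=E$, $Ju=(e,0,1)$ and $Jx_0=Jx_1=(0,1,1)$.

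The mapping $T$ will satisfy
$$Jx=(\xi,\mu,s)\quad\Longrightarrow\quad Jx-JTx=(U,\mu/2,0).\tag{3.15}$$
We use the *default value* $U=\xi/2$, except at certain points $z_n$ specified below. Thus $Jx_n=(\xi_n,\mu_n,1)$, and $\xi_n$ obeys (3.2).

The $\mathbb C$-coordinate of $Jz_n$ does not depend on $W$, $M$ or $U$. It is a polynomial in $\omega$ of degree exactly $2n$. Choose $\omega$ so that these coordinates are distinct and nonzero, which excludes only countably many values. We may then prescribe $U$ at each $z_n$ independently. Comparison of the recursions bounds $|\mu_n|$ by a multiple of $q_n$ for $n\ge2$, so $\mu_n\to0$.

Put $p=(0,0,1)$ and $\Phi(\xi)=\frac12|\xi|^2+W(\xi)$. Then $D(p,J^{-1}(\xi,0,1))=\Phi(\xi)$ and $Ap=0$. Lemma 2.1(i), applied with zero $\mathbb C$-coordinate, gives $\Phi(Z_n)\le\Phi(\hat\xi_n)$. If the default value is used from some time on, convexity gives
$$\Phi(\xi_{n+1})\le\alpha_n\Phi(\xi_n)+\beta_n(1-\tfrac12\lambda_n)\big((1-\delta_n)\Phi(\xi_n)+\delta_n\Phi(\xi_{n-1})\big)+\gamma_n\Phi(e).$$
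Comparison with $q_n$ shows that $\xi_n\to0$ in this situation.

*Successive excursions.* Write $\xi=(a,\zeta^1,\zeta^2,\dots)$. Let $\vartheta$ be a smooth function equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$. Lemma 3.2 will supply functions $W_j$ on $\mathbb R\oplus Y_j$ with radii $b_j$. We may decrease the radii so that $1=b_0\ge b_1\ge\cdots\to0$. Set $W=\sum_j\widetilde W_j$, where
$$\widetilde W_j(\xi)=W_j(a,\zeta^j)\ \vartheta\Big(\frac{|\zeta^{>j}|^2}{|\zeta^j|^2}\Big)\ \vartheta\Big(\frac{|\zeta^{<j}|^2}{b_{j-1}^2+|\zeta^j|^2}\Big)$$
and $\widetilde W_j=0$ when $\zeta^j=0$.

Since $|W_j|\lesssim\varepsilon|\zeta^j|^2$ and $|\nabla W_j|\lesssim\varepsilon|\zeta^j|$, each $\nabla\widetilde W_j$ is $O(\varepsilon)$-Lipschitz. The supports lie in the ball of radius $2$. They are also disjoint: for $l<j$, a common point would satisfy the incompatible inequalities
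$$|\zeta^l|\ge b_{j-1},\qquad|\zeta^j|\le\tfrac12|\zeta^l|,\qquad4|\zeta^l|^2\le b_{j-1}^2+|\zeta^j|^2 .$$
So $W$ and its partial sums have the properties assumed above.

Suppose stages $1,\dots,j-1$ are complete. Continue the iteration with the default value. The components $\zeta^{\ge j}$ stay zero, the first coordinate stays in $[0,1]$, and $\xi_n\to0$. Choose $N$ beyond the earlier stages with $|\xi_n|<b_{j-1}/10$ for $n\ge N-1$. Apply Lemma 3.2 with this $N$, with $\eta_j\le1/j$, and with $a_n^0$ the first coordinate of this continuation. This determines $W_j$, $M_j$ and an interval $[n_0,n_3)$.

For $n$ in that interval, define $U$ at $z_n$ to be the vector $U_n$ of the lemma on $\mathbb R\oplus Y_j$. On the other summands keep the default value. At points with $\zeta^{>j}=0$ and $|\zeta^{<j}|<b_{j-1}/4$, we have $\nabla W=\nabla W_j$. The earlier components therefore evolve linearly. Since $\|1+iM-M^2\|\le1$, they stay below $b_{j-1}/10$ at $\xi_n$ and $Z_n$, and below $b_{j-1}/5$ at $P_n$. Hence the $(\mathbb R\oplus Y_j)$-component follows the orbit of Lemma 3.2.

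Later stages do not alter $\nabla W$ where $\zeta^{>j}=0$, and there $\nabla W$ has no components in later summands. They therefore leave the orbit already built unchanged. Each stage reaches $|\xi_n|\ge c_\varepsilon$, whereas $\liminf|\xi_n|=0$. So $\{x_n\}$ does not converge strongly.

*Admissibility.* By (3.15), $F(T)=\mathbb Rp$, since every exceptional point has nonzero $\mathbb C$-coordinate. Also $\mathbb Rp\subset VI(E,A)$. For $q\in\mathbb Rp$,
$$\langle x-q,Jx-JTx\rangle\ge\tfrac34|Jx-JTx|^2\ge\tfrac54D(x,Tx).$$
The first inequality follows from Lemma 3.2(c) at exceptional points, and from $|s\nabla W(\xi/s)|\lesssim\varepsilon|\xi|$ elsewhere. The second follows from (3.14). Thus $T$ is $(-\frac14,0)$-demigeneralized.

Let $x^l\rightharpoonup x$ and $x^l-Tx^l\to0$, so that $Jx^l-JTx^l\to0$. If infinitely many $x^l$ use the default value, their $(H\oplus\mathbb C)$-components tend to zero, and $x\in\mathbb Rp$.

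Otherwise the $x^l$ are eventually exceptional. Their stage numbers tend to infinity, because each stage has finitely many points and none is fixed. Their $e$-coordinates tend to zero by Lemma 3.2(c). Their components in each fixed $Y_j$ tend to zero because the radii do, and their $\mathbb C$-coordinates tend to zero as well. Again $x\in\mathbb Rp$. Thus $T$ is demiclosed, which completes the proof. □

The criterion has the following easily checked special cases.

**Corollary 3.1.** *Assume (P) and $\sum\gamma_n=\infty$. Then $x_n\to\Pi_\Gamma u$ for every admissible problem in either of these cases:*

(a) *$\gamma_n/\lambda_n\to0$;*

(b) *$\lambda_{n_j}\ge\lambda_*>0$ for some indices $n_1<n_2<\cdots$ with $(n_{j+1}-n_j)\,\gamma([n_j,n_{j+1}))\to0$.*

*Proof.* For (a), use $\lambda(S)\le\operatorname{cap}S$. For (b), suppose $h=1$ somewhere in $[n_j,n_{j+1})$. Considering $h_{n_j}\ge\frac12$ and $h_{n_j}<\frac12$ separately, we see that this interval contributes at least $\lambda_*/(4(n_{j+1}-n_j))$ to the sum defining the capacity. Hence $\gamma(S)\le o(1)\operatorname{cap}S$ as $\min S\to\infty$. □

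We next show that the change of norm in Theorem 3.1 is essential. The comparison of successive weak limits below comes from the theory of unrestricted products of projections; see Dye and Reich [8] and Borodin and Kopecká [3].

**Proposition 3.1.** *Under (P), statement (i) of Theorem 3.1 restricted to Hilbert spaces holds if and only if $\sum\gamma_n=\infty$ and (Int) holds.*

*Proof.* Necessity follows from Case 1 above. For sufficiency we verify the hypothesis of Lemma 3.1(d). Suppose that $\gamma(S_\varepsilon\cap I)\ge c>0$ for arbitrarily far intervals $I$ with $\gamma(I)\le1$.

Fix $m\in\mathbb N$ and $\vartheta>0$. By Lemmas 3.1(b) and 2.3, there are arbitrarily far intervals on which
$$\sum(\gamma_n+d_n+|\bar\Delta_{n+1}-\bar\Delta_n|)\le\vartheta$$
and on which the $\gamma$-mass of $S_\varepsilon$ is bounded away from zero. By (Int), one of them contains interior points $n_0<\dots<n_m$ of $S_\varepsilon$ with $\lambda([n_j,n_{j+1}))\ge1$. By averaging, there is $n_j'\in[n_j,n_{j+1})$ with
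$$\lambda([n_j,n_j'])\le2,\qquad\lambda_{n_j'}>0,\qquad d_{n_j'}\le\vartheta\lambda_{n_j'} .$$
Let $\vartheta\to0$ and pass to weak limits $b_j$ of $x_{n_j}$ and $b_j'$ of $x_{n_j'}$. Lemma 3.1 gives $b_j\in VI(C,A)$, $\psi(b_j)\ge\varepsilon$ and $b_j'\in\Gamma$.

For $q\in VI(C,A)$ put $c_n=D(q,x_n)$. Lemma 2.1(i) and (2.6) give
$$\bar c_{n+1}-\bar c_n\le K_q(\gamma_n+\|v_n-z_n\|),$$
and the last term may be omitted when $q\in\Gamma$. In a Hilbert space, Lemma 3.1(a) gives $\|v_n-z_n\|^2\le2K\lambda_nd_n$. Thus the sum of $\|v_n-z_n\|$ over $[n_j,n_j']$ tends to zero. Subtracting the increments of $\bar\Delta_n$ and passing to the limit, we obtain
$$\langle q-p,b_j'-b_j\rangle\ge0\quad(q\in VI(C,A)),\qquad\langle q-p,b_{j+1}-b_j'\rangle\ge0\quad(q\in\Gamma).$$
Taking $q=b_j$ and $q=b_j'$ respectively,
$$\|b_{j+1}-p\|^2\ge\|b_j'-p\|^2+\|b_{j+1}-b_j'\|^2\ge\|b_j-p\|^2+\frac{\varepsilon^2}{\|u-p\|^2}.$$
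For large $m$ this contradicts the boundedness of $\{x_n\}$. □

## 4. Example

Assume (P). In this section implied constants may depend on the sequences. Let $\gamma_n\asymp n^{-a}$ with $0<a\le1$. Choose indices with $n_{j+1}-n_j\asymp n_j^{\,b}$, where $0\le b<1$. Put $\lambda_{n_j}=\frac12$, and let the remaining $\lambda_n$ be summable. The method converges to $\Pi_\Gamma u$ for all admissible problems exactly in the following ranges.

| Spaces | Exact range |
|---|---|
| All Hilbert spaces | $b<a$ |
| All 2-uniformly convex and uniformly smooth spaces | $b<a/2$ |

Indeed, the $j$-th gap has $\gamma$-mass $\asymp n_j^{\,b-a}$, so (Int) is equivalent to $b<a$. Corollary 3.1(b) applies when $b<a/2$.

If $a/2\le b<a$, let $S$ be the union of the middle thirds of the gaps contained in $[N,N+cN^a]$, with $c$ small enough that this range has $\gamma$-mass at most $1$. Then $\gamma(S)\gtrsim1$. Piecewise linear functions give $\operatorname{cap}S\lesssim1+N^{a-2b}\lesssim1$, so (Cap) fails.

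For instance, take
$$\delta_n=\tfrac14,\quad\beta_n=\tfrac13,\quad\gamma_n=\tfrac1{12n},\quad\alpha_n=\tfrac23-\gamma_n,\quad
\lambda_n=\begin{cases}\frac12,&n\text{ a square},\\2^{-n},&\text{otherwise}.\end{cases}$$
These parameters satisfy all the printed conditions of [11]. They give convergence in every Hilbert space, but fail in spaces arbitrarily close to $\ell^2$. Replacing the squares by $\lfloor j^r\rfloor$, for any $1\le r<2$, gives convergence in every 2-uniformly convex and uniformly smooth space.

**Remark 4.1.**

(i) Theorem 3.1 of [11] is false without a further condition on $\lambda_n$, and (Cap) is precisely the missing condition. Its corrected form with $\inf\lambda_n>0$ is contained in Corollary 3.1(a).

(ii) The restrictions $a\le\delta_n<\beta_n\le\frac12$ are removed. Sufficiency covers the pseudomonotone operators in (A1) and requires no known Lipschitz constant. Necessity holds for each fixed choice of $\alpha_n,\beta_n,\delta_n$ allowed by (P), and already for linear monotone operators.

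(iii) The sufficiency proof uses only reflexivity, (2.1)–(2.4) and uniform continuity of $J$ on bounded sets. It therefore applies to Bregman distances, as considered in [2, 10], whenever $J$ is the gradient of a strongly convex function on a reflexive space and is uniformly continuous on bounded sets.

(iv) The counterexample space depends on the parameters, and its mapping $T$ is discontinuous, which the hypotheses of [11] permit. The exact condition for a prescribed non-Hilbert space, such as $L^p$, is not determined here.

## References

[1] Alber, Y. I., *Metric and generalized projection operators in Banach spaces: properties and applications*, Lecture Notes Pure Appl. Math., vol. 178, Dekker, New York, 1996, 15–50

[2] Ali, B., Ugwunnadi, G. C., Lawan, M. S. and Khan, A. R., *Modified inertial subgradient extragradient method in reflexive Banach spaces*, Bol. Soc. Mat. Mex., **27** (2021), Art. 30

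[3] Borodin, P. A. and Kopecká, E., *Weak limits of consecutive projections and of greedy steps*, Proc. Steklov Inst. Math., **319** (2022)

[4] Cai, G., Gibali, A., Iyiola, O. S. and Shehu, Y., *A new double-projection method for solving variational inequalities in Banach spaces*, J. Optim. Theory Appl., **178** (2018), 219–239

[5] Censor, Y., Gibali, A. and Reich, S., *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148** (2011), 318–335

[6] Chidume, C. E. and Nnakwe, M. O., *Convergence theorems of subgradient extragradient algorithm for solving variational inequalities and a convex feasibility problem*, Fixed Point Theory Appl., (2018), 2018:16

[7] Dragomir, R.-A., Taylor, A. B., d'Aspremont, A. and Bolte, J., *Optimal complexity and certification of Bregman first-order methods*, Math. Program., **194** (2022), 41–83

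[8] Dye, J. M. and Reich, S., *Unrestricted iterations of nonexpansive mappings in Hilbert space*, Nonlinear Anal., **18** (1992), 199–207

[9] Halpern, B., *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961

[10] Jolaoso, L. O., Shehu, Y. and Cho, Y. J., *Convergence analysis for variational inequalities and fixed point problems in reflexive Banach spaces*, J. Inequal. Appl., (2021), 2021:44

[11] Khan, A. R., Ugwunnadi, G. C., Makukula, Z. G. and Abbas, M., *Strong convergence of inertial subgradient extragradient method for solving variational inequality in Banach space*, Carpathian J. Math., **35** (2019), 327–338

[12] Korpelevich, G. M., *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody, **12** (1976), 747–756

[13] Kraikaew, R. and Saejung, S., *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **163** (2014), 399–412

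[14] Le Gruyer, E., *Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space*, Geom. Funct. Anal., **19** (2009), 1101–1118

[15] Maluleka, R., Ugwunnadi, G. C., Aphane, M., Abass, H. A. and Khan, A. R., *Inertial split projection and contraction method for pseudomonotone variational inequality problem in Banach spaces*, Carpathian J. Math., **40** (2024), 99–120

[16] Maz'ya, V., *Sobolev Spaces*, 2nd ed., Springer, Heidelberg, 2011

[17] Suzuki, T., *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106

[18] Takahashi, W., Wen, C. F. and Yao, J. C., *Strong convergence theorem by shrinking projection method for new nonlinear mappings in Banach spaces and applications*, Optimization, **66** (2017), 609–621

[19] Vuong, P. T., *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409

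[20] Wells, J. C., *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., **8** (1973), 135–152

[21] Xu, H. K., *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138
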